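\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\sT}{\sigma_{\mathrm T}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\vol}{vol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{From Arbitrary Activations to Sigmoids through Tropical Geometry:\\
Polynomial Simulation of One-Hidden-Layer Classifiers with Margin}
\author{Claude}
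\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Universal Approximation Theorem (UAT) says that one sigmoidal hidden layer can approximate any decision region. It does not say whether another activation could do so with exponentially fewer units. We answer this question for classification with a geometric margin. Let $f$ have one hidden layer of $N$ units, arbitrary real weights, and an arbitrary locally integrable activation in each unit. Consider the points of the unit ball around which $f$ keeps its sign up to distance $\varepsilon\le 1$. We prove that one hidden layer of $(2N/\varepsilon)^{O(1)}$ units with a fixed elementary activation, either the Laplace sigmoid or ELU, has the same sign at all these points. The bound is independent of the dimension, the weights and the activations of $f$. For the logistic sigmoid, tanh, erf, softplus, SiLU and GELU, the same holds outside finitely many bands of arbitrarily small thickness and measure, and in particular on any prescribed finite set of such points. The proof gives a tropical normal form: a maximum of tent functions selects a polynomial, whose sign is the label. The weights of the simulating network are not bounded, and the exponent we obtain is large.
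\end{abstract}

\section{Introduction}

Every multi-layer perceptron (MLP) begins with the choice of an activation function. Many have been proposed, and some architectures learn a separate activation for each unit. It is natural to ask how much expressive power is at stake in this choice.

Existence theorems do not distinguish between activations. Cybenko \cite{Cybenko} proved that, for a continuous sigmoidal $\sigma$, the sums
\begin{equation}\label{eq:net}
G(x)=\sum_{j=1}^{m}a_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\R^d,
\end{equation}
approximate every measurable decision region of a cube outside a set of small measure. Every continuous nonpolynomial activation does the same \cite{Leshno}. However, the width $m$ may be exponential in $d$. What one wants to know is whether a \emph{given} region that is cheap for some activation is also cheap for a sigmoid.

Tropical geometry offers a second point of view. It describes the decision regions of ReLU networks by maxima of affine functions \cite{ZNL,BLM}. Guided by this description, Chu and Kuo \cite{ChuKuo} compile polytopes and ball covers into sigmoidal networks that are correct outside thin bands. They use one hidden layer for convex sets and two for unions, and tropical geometry serves them as an analogy. Their work raises two questions. Which shapes can be compiled into a short sum \eqref{eq:net}? Is there a tropical model that describes such sums in both directions?

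In this work we answer both questions up to polynomial factors, for classification with margin $\varepsilon$ in the unit ball. Whatever $N$ units with arbitrary activations classify with this margin is also classified by a \emph{tropical patchwork} of size $(2N/\varepsilon)^{O(1)}$ (Theorem~\ref{thm:patch}). In a patchwork, the largest of finitely many tent functions selects a polynomial, which is a short sum of powers of affine functions. Conversely, every patchwork compiles into \eqref{eq:net} at polynomial cost. For the Laplace sigmoid and ELU no points are lost. For the logistic sigmoid and several other standard smooth activations, only arbitrarily thin bands are lost. In this sense these fixed activations are polynomially optimal for every shape in every dimension (Theorem~\ref{thm:main}).

\paragraph{Related work.}
Earlier comparisons restrict the network being simulated. Maass, Schnitger and Sontag \cite{MSS} compare sigmoid and threshold circuits on Boolean inputs, and prove an equivalence for polynomially bounded weights and separated outputs. Li, Reichman, Williams and Wu \cite{LRWW} relate depth-two sigmoid and threshold circuits without output separation, again on Boolean inputs. On real inputs, DasGupta and Schnitger \cite{DS} simulate spline networks by sigmoid networks, allowing the depth to grow by a constant factor. Zhang, Lu and Zhao \cite{ZLZ} simulate ReLU networks by many other activations. Replacing Lipschitz units one at a time, as in \cite{SRV}, preserves the depth, but the cost depends on the weights and on the required output precision. Unbounded weights on a compact domain are a recognized obstacle in this subject \cite{SES,SRV}.

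For arbitrary activations, the closest result is that of Maiorov and Pinkus \cite{MP}. They build an analytic sigmoid that imitates any $N$ continuous ridge functions with $3N$ units. It does so by storing a dense sequence of polynomials along the real line, and the argument says nothing about elementary activations. The optimal rates of Mhaskar \cite{Mhaskar} and Maiorov \cite{Maiorov} compare sigmoids with general ridge functions in the worst case over a smoothness class, rather than target by target.

Our result has two features that, to our knowledge, have not been obtained together: (i) the simulated network has arbitrary activations and weights, with no lower bound on its output; (ii) the simulating network has one hidden layer, an elementary activation and a dimension-free polynomial width. Several tools are classical. We use difference operators that annihilate ridge functions \cite{DiaconisShahshahani,Pinkus}, differentiation with respect to weights \cite{Leshno,Mhaskar}, and weight reduction in the spirit of \cite{Muroga,FrankTardos}. The passage from a maximum to a sum of exponentials, and the word patchwork, come from Viro \cite{Viro}.

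Section~\ref{sec:uat} states the simulation theorem, and Section~\ref{sec:trop} states the tropical normal form. Section~\ref{sec:warm} explains the difficulty with two units. Section~\ref{sec:hyper} constructs a polynomial classifier on a single hyperplane, and Section~\ref{sec:general} assembles these classifiers into a patchwork. Section~\ref{sec:compile} compiles patchworks into networks. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Universal Approximation and the Choice of Activation}\label{sec:uat}

We write $\B$ for the closed Euclidean unit ball and $B(x,r)$ for an open ball. A \emph{$\sigma$-network of width $m$} is a function of the form \eqref{eq:net}.

\begin{definition}[Ridge sums and margin]
A \emph{ridge sum with $N\ge1$ terms} is a function
\[
f(x)=\sum_{j=1}^N g_j(w_j\cdot x),
\]
where $w_j\in\R^d$ and each $g_j:\R\to\R$ is locally integrable. Its \emph{points of margin $\varepsilon$} form the two sets
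\[
K_\pm=K_\pm(f,\varepsilon)=\{x\in\B:\ \pm f>0\text{ on }B(x,\varepsilon)\}.
\]
\end{definition}

These sets are compact and disjoint. The margin is measured in the input space, so $|f|$ may be arbitrarily small or large on them.

\begin{definition}[Activations]\label{def:act}
The \emph{Laplace sigmoid} is $\sT(t)=\frac12\int_{-\infty}^t e^{-|s|}\,ds$. The \emph{ELU} activation equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$. A $C^\infty$ function $\sigma$ is \emph{rapidly saturating of order $k$ and exponent $\alpha>0$} if $\psi=\sigma^{(k)}$ is even and there is $a>0$ such that, for every $L\ge0$,
\[
\log|\psi^{(L)}(t)|=-(a+o(1))\,t^\alpha\qquad(t\to+\infty).
\]
\end{definition}

The derivative of the logistic sigmoid is $(e^{t/2}+e^{-t/2})^{-2}$. Replacing the sum by a maximum gives $e^{-|t|}$, so $\sT$ is a tropical version of the logistic sigmoid. The logistic sigmoid and tanh are rapidly saturating with $(k,\alpha)=(1,1)$, and softplus and SiLU with $(2,1)$, as their expansions in powers of $e^{-t}$ show. For erf and GELU the pairs are $(1,2)$ and $(2,2)$, since $\psi$ is a polynomial times a Gaussian.

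\begin{theorem}[Polynomial simulation]\label{thm:main}
There is an absolute constant $A_0$ with the following property. Let $f$ be a ridge sum with $N$ terms on $\R^d$, let $0<\varepsilon\le1$, and let $K_\pm=K_\pm(f,\varepsilon)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\sigma$ is $\sT$ or ELU, there is a $\sigma$-network $G$ of width at most $(2N/\varepsilon)^{A_0}$ with $\pm G>0$ on $K_\pm$.
\item Let $\sigma$ be rapidly saturating of order $k$, let $\nu$ be a finite Borel measure, and let $\eta>0$. There are a $\sigma$-network $G$ of width at most $(k+1)(2N/\varepsilon)^{A_0}$ and a finite union $\mathcal B$ of bands around hyperplanes such that
\[
\pm G>0\ \text{ on }K_\pm\setminus\mathcal B .
\]
The bands have total thickness at most $\eta$, and $\nu(\mathcal B)\le\eta$. For the logistic sigmoid one can also require $G<0$ on all of $K_-$.
\end{enumerate}
\end{theorem}

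The width in (b) does not depend on $\nu$ or $\eta$. Taking a counting measure and $\eta<1$ gives agreement with the sign of $f$ on any prescribed finite subset of $K_+\cup K_-$, however large.

\begin{remark}[The role of $\varepsilon$]
A power of $1/\varepsilon$ is unavoidable. For $d=N=1$, a step function gives any labeling, with margin $\varepsilon$, of $\lfloor1/\varepsilon\rfloor$ points spaced $2\varepsilon$ apart. Logistic networks with one input and width $m$ have VC dimension $O(m^4)$ \cite{KM}. Hence some labeling requires $m=\Omega(\varepsilon^{-1/4})$, and without a margin no bound in terms of $N$ is possible.
\end{remark}

\section{Tropical Geometry}\label{sec:trop}

With real exponents allowed, a tropical polynomial is a maximum of finitely many affine functions, and a tropical rational function is a difference of two of them. The simplest concave example is a \emph{tent} $b-|\ell(x)|$, with $\ell$ affine. It is the logarithm of a positive multiple of $\sT'(\ell(x))$.

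\begin{definition}[Patchworks]
A \emph{patchwork of size $n$ and exponent $\alpha>0$} is a family of at most $n$ pairs $(\gamma_r,P_r)$. Each \emph{gate} has the form
\[
\gamma_r(x)=b_r-|\ell_r(x)|^\alpha,\qquad b_r\in\R,\quad \ell_r\text{ affine}.
\]
Each $P_r$ is a linear combination of at most $n$ $L$-th powers of affine functions, for a common even integer $2\le L\le n$. The patchwork \emph{separates} $K_+$ from $K_-$ if
\[
x\in K_\pm\ \text{ and }\ \gamma_r(x)=\max_{r'}\gamma_{r'}(x)\quad\Longrightarrow\quad \pm P_r(x)>0 .
\]
It is \emph{tropical} if $\alpha=1$.
\end{definition}

\begin{example}[Ball covers]\label{ex:balls}
For balls $B(c_r,\rho_r)$, $r=1,\dots,R$, put $P_r(x)=\rho_r^2-|x-c_r|^2$ and $\gamma_r(x)=P_r(x)+|x|^2$. Each $\gamma_r$ is affine, so on $\B$ it equals the tent $b-|b-\gamma_r|$ for large $b$. The largest gate selects the largest $P_r$, which is positive exactly on the union of the balls.
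\end{example}

\begin{theorem}[Tropical normal form]\label{thm:patch}
Let $f$ be a ridge sum with $N$ terms and let $0<\varepsilon\le1$. For every $\alpha>0$, some patchwork of exponent $\alpha$ and size $\lceil200N/\varepsilon\rceil^{44}$ separates $K_+(f,\varepsilon)$ from $K_-(f,\varepsilon)$.
\end{theorem}

\begin{remark}[Tropical rational functions are not enough]
The function $f=\frac9{16}-|x|^2$ is a ridge sum with $d$ terms. It has margin $\frac14$ on $B(0,\frac12)$ and on the unit sphere. Suppose that a difference $U-V$ of tropical polynomials has the same signs there. The set $\{V>U\}$ is a union of convex sets, one for each term of $V$. Each avoids $B(0,\frac12)$, so it meets the sphere within a cap of relative measure at most $e^{-d/8}$. Thus $V$ has at least $e^{d/8}$ terms.
\end{remark}

\section{A two-unit warm-up: cancellation}\label{sec:warm}

Let $g$ be any strictly increasing function, let $\delta>0$, and put
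\[
f(x)=g(x_1+\delta x_2)-g(x_1).
\]
The sign of $f$ is the sign of $x_2$. Yet both weight vectors can be arbitrarily close to the first axis, and the label is then carried by an arbitrarily small difference of two large numbers. Moreover, $|f|$ can change by an arbitrarily large factor over a short distance. Approximating the two units separately therefore gives no bound in terms of $N$ and $\varepsilon$.

We deal with cancellation by treating nearly parallel units as one cluster, and by estimating each cluster in terms of $f$ itself. We deal with rapid growth by reading the label on a nearby thin cylinder on which $f$ dominates the approximation errors. The gates will choose that cylinder.

\section{Decision Regions on a Single Hyperplane}\label{sec:hyper}

\paragraph{Normalization.}
Fix $K_\pm$ as in Theorem~\ref{thm:patch}. Convolve $f$ with a continuous probability density supported in $B(0,\varepsilon/10)$. The result, still called $f$, is a sum of $N$ continuous ridge functions $f_j(x)=g_j(w_j\cdot x)$, and
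\begin{equation}\label{eq:margin}
\pm f>0\ \text{ on }B(x,0.9\,\varepsilon)\qquad\text{for }x\in K_\pm .
\end{equation}
After rescaling and merging terms, the $w_j$ are pairwise nonparallel unit vectors. Project onto their span, and add a dummy coordinate if the span is a line. This preserves \eqref{eq:margin}, and patchworks pull back under linear maps. So we may assume $2\le d\le 2N$. Put
\[
Q=\lceil200N/\varepsilon\rceil,\qquad c=1/Q,\qquad D=Q^5 .
\]
We use $Nc\le\varepsilon/200\le1/200$ throughout.

Let $\pi_j$ be the orthogonal projection onto $w_j^\perp$. The sine of the angle between two directions is $\theta_{ij}=|\pi_jw_i|=\|\pi_i-\pi_j\|$, and it satisfies the triangle inequality. For a compact convex set $E$, let $\Av_E\phi(x)$ be the average of $\phi$ over $x+E$, with respect to Lebesgue measure on its affine span. For a vector $z$, write $\Av_z=\Av_{[0,z]}$ and $\Delta_z\phi(x)=\phi(x+z)-\phi(x)$. These operators commute and preserve ridge functions of each direction. Also $\partial_z\Av_z=\Delta_z$.

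\begin{definition}[Probes]
For $0\le\lambda\le c$ and $\tau\in\R$, define
\begin{align*}
E_j(\lambda)&=\{y:\ |w_j\cdot y|\le\lambda,\ |\pi_jy|\le c\},\\
W(j,\tau,\lambda)&=\min\bigl\{\Av_{E_j(\lambda)}|f|\,(q):\ w_j\cdot q=\tau,\ |\pi_jq|\le3\bigr\}.
\end{align*}
A \emph{probe} is a triple $(j,\tau,\lambda)$ with $|\tau|\le2$ and $0\le\lambda\le c$. Its \emph{height} is $W(j,\tau,\lambda)$.
\end{definition}

Since $f$ is continuous, $W$ is continuous in $(\tau,\lambda)$, including at $\lambda=0$. For the rest of this section fix a probe $(j,\tau,\lambda)$ of height $M$, and write
\[
H=\{x:w_j\cdot x=\tau\},\qquad E=E_j(\lambda),\qquad \lambda_i=\lambda+c\,\theta_{ij}.
\]
The maximum of $w_i\cdot y$ on $E$ is $\lambda(1-\theta_{ij}^2)^{1/2}+c\,\theta_{ij}$. As $\lambda\le c$, it is at least $\max\{\lambda,c\,\theta_{ij}\}$. Hence
\begin{equation}\label{eq:width}
\lambda_i/2\le\max_{y\in E}w_i\cdot y\le\lambda_i .
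\end{equation}

\begin{definition}[Quiet points]\label{def:quiet}
A point $p\in H$ with $|p|\le1.9$ is \emph{quiet} if $f$ has a constant sign $s(p)\in\{-1,1\}$ on $B(p,4c)$ and
\[
W(i,\tau',\lambda_i/2)\le M\qquad\text{whenever }\lambda_i>0\text{ and }|\tau'-w_i\cdot p|\le3\lambda_i .
\]
\end{definition}

Our goal is a single polynomial with the correct sign at all quiet points.

\subsection*{Clusters of directions}

Link $i$ and $l$ if $\theta_{il}\le c^3\min\{\lambda_i,\lambda_l\}$. The connected components are the \emph{clusters}. If $\lambda=0$, then $\{j\}$ is a cluster, which we call \emph{exceptional}. All other clusters are \emph{ordinary}. In each cluster $C$ choose a representative $o$, and write $f_C=\sum_{i\in C}f_i$.

Let $C$ be ordinary and put $\mu=\lambda_o/2\in(0,c]$. Since $|\lambda_i-\lambda_l|\le c\,\theta_{il}$, the values at the two ends of a link differ by a factor at most $1+c^4$. So $\mu\le\lambda_i\le4\mu$ and $\theta_{io}\le4Nc^3\mu$ for $i\in C$. For $l\notin C$ we have $\theta_{il}>c^3(\lambda_i-c\,\theta_{il})$. When working with $C$, we orient its directions so that $w_i\cdot w_o\ge0$, which changes neither $f_i$ nor $w_o$. We obtain
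\begin{equation}\label{eq:cluster}
|w_i-w_o|\le c^2\mu,\qquad \theta_{il}\ge c^3\mu/2\qquad(i\in C,\ l\notin C).
\end{equation}
By \eqref{eq:width} we can choose $z=z_C\in c^6E$ with $w_o\cdot z=c^6\mu$. Then $|z|\le2c^7$ and
\begin{equation}\label{eq:z}
c^6\mu/2\le w_i\cdot z\le2c^6\mu\qquad(i\in C).
\end{equation}

The first lemma says that if $f$ is small on one cylinder along a hyperplane, then a high difference of $f_C$ is small along the whole relevant part of that hyperplane.

\begin{lemma}[Propagation]\label{lem:prop}
Let $C$ be ordinary, $m=|C|(N-|C|)$ and $u=\Av_z\Delta_z^m f_C$. Then
\[
|u(x)|\le2^{Q^3}\,W(o,w_o\cdot x,\mu)\qquad\text{for }|x|\le3 .
\]
\end{lemma}

\begin{proof}
Write $W=W(o,w_o\cdot x,\mu)$ and $E'=E_o(\mu)$. Let $q$ attain the minimum that defines $W$. Then $x-q\perp w_o$ and $|x-q|\le6$.

\textbf{Step 1. Isolating the cluster.}
For $i\in C$ and $l\notin C$ put $v_{il}=(w_i\cdot z)\,\pi_lw_i/\theta_{il}^2$. Then $w_l\cdot v_{il}=0$ and $w_i\cdot v_{il}=w_i\cdot z$. By \eqref{eq:cluster} and \eqref{eq:z},
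\[
|v_{il}|\le4c^3,\qquad |w_o\cdot v_{il}|\le2c^6\mu+4c^5\mu .
\]
So $z$ and all the $v_{il}$ lie in $4c^2E'$. Consider
\[
\Pi=\prod_{i\in C}\Bigl(\Delta_z^{N-|C|}-\prod_{l\notin C}\Delta_{v_{il}}\Bigr).
\]
Its $i$-th factor annihilates $f_i$, and on $f_l$ with $l\notin C$ it acts as $\Delta_z^m$. Therefore
\[
\Delta_z^mf_C=(\Delta_z^m-\Pi)f .
\]
The right side is a combination of translates of $f$ by vectors in $4N^2c^2E'\subset\frac12E'$. The absolute values of its coefficients sum to at most $2^{N^2+1}$. Hence
\begin{equation}\label{eq:L1}
\int_{q+E'/2}|\Delta_z^mf_C|\le2^{N^2+1}\vol(E')\,W .
\end{equation}

\textbf{Step 2. A pointwise bound near $q$.}
For any vectors $b_i\perp w_i$, $i\in C$, we have $\prod_{i\in C}\Delta_{b_i}u=0$. That is,
\begin{equation}\label{eq:recur}
u(y)=\sum_{\emptyset\ne S\subset C}(-1)^{|S|+1}\,u\Bigl(y+\sum_{i\in S}b_i\Bigr).
\end{equation}
Let $y\in q+E'/4$. Average \eqref{eq:recur} over independent $b_i$, uniform in the disk of radius $c^2$ in $w_i^\perp$. These disks lie in $cE'$, so $\Delta_z^mf_C$ is evaluated only in $q+E'/2$. In the term indexed by $S$, fix all but one of the $b_i$ with $i\in S$. The remaining average, combined with $\Av_z$, is an average over an oblique cylinder. By \eqref{eq:z} its volume is at least $c^{d+5}\vol(E')/4$. Now \eqref{eq:L1} gives
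\begin{equation}\label{eq:near}
\sup_{q+E'/4}|u|\le2^{N^2+N+3}Q^{d+5}\,W .
\end{equation}

\textbf{Step 3. Walking from $q$ to $x$.}
Put $b=c^2(x-q)$ and $b_i=-b+s_iw_o$, where $s_i=(w_i\cdot b)/(w_i\cdot w_o)$. Then $b_i\perp w_i$ and $|s_i|\le12c^4\mu$. For $0\le k\le Q^2$ define
\[
U_k=\sup\bigl\{|u(q+kb+sw_o)|:\ |s|\le12c^4\mu\,(Q^2-k)\bigr\}.
\]
For $k<N$ these points lie in $q+E'/4$, so \eqref{eq:near} bounds $U_k$. For $k\ge N$, identity \eqref{eq:recur} gives $U_k\le2^N\max_{k'<k}U_{k'}$. Thus
\[
|u(x)|=U_{Q^2}\le2^{NQ^2+N^2+N+3}Q^{2N+5}\,W\le2^{Q^3}W. \qedhere
\]
\end{proof}

\subsection*{Local polynomial approximation}

Define the smoothing operator
\[
\mathcal M=\Av_{\frac32E}\;\Av_{cE}^{\,N}\prod_{C\text{ ordinary}}\Av_{z_C}^{\,D+1},
\qquad h=\mathcal Mf,\qquad h_C=\mathcal Mf_C .
\]
The factors after the first displace a point by a vector in $3Nc\,E\subset\frac12E$. So $\mathcal M$ averages over $2E\subset B(0,3c)$. Also $y+\frac32E\supset E$ for every $y\in\frac12E$. Consequently, if $p$ is quiet, $p'\in H$ and $|p'-p|\le c^4$, then
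\begin{equation}\label{eq:lower}
s(p)\,h(p')>0\qquad\text{and}\qquad s(p)\,h(p')\ge(2/3)^d\,\Av_E|f|\,(p')\ge(2/3)^dM .
\end{equation}
For ordinary $C$, \eqref{eq:z} shows that $h_C$ is a sum of $C^{D+1}$ ridge functions in the directions $w_i$, $i\in C$.

\begin{lemma}[Small Taylor remainder]\label{lem:taylor}
Let $C$ be ordinary and $|x|\le2.9$. If $v\perp w_j$, $|v|\le4$ and $|w_o\cdot v|\le c^2\mu$, then
\[
\frac{|\partial_v^Dh_C(x)|}{D!}\le2^{-Q^4}\max_{|\tau'-w_o\cdot x|\le2\lambda_o}W(o,\tau',\mu).
\]
\end{lemma}

\begin{proof}
Number the elements of $C$ as $1,\dots,n$. Put $t_i=(w_i\cdot v)/(w_i\cdot z)$ and $v_i=v-t_iz$. By \eqref{eq:cluster} and \eqref{eq:z},
\[
|t_i|\le10Q^4\le D/20,\qquad v_i\perp w_i,\qquad v_i\in5Q\,E .
\]
Apply the $D$ derivatives one at a time. On a term that already contains exactly $\partial_{v_1}\cdots\partial_{v_k}$, write the next derivative as $\partial_v=t_{k+1}\partial_z+\partial_{v_{k+1}}$. Since $\partial_{v_1}\cdots\partial_{v_n}h_C=0$, we obtain
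\[
\partial_v^Dh_C=\sum_{k<n}a_k\,\partial_z^{D-k}\partial_{v_1}\cdots\partial_{v_k}h_C,
\qquad |a_k|\le\binom Dk\Bigl(\frac D{20}\Bigr)^{D-k}.
\]

If $F$ is a symmetric convex body, $y\in F$ and $0<t<1$, then $F\cap(F+ty)$ contains $\frac t2y+(1-\frac t2)F$. So the derivative along $y$ of the uniform probability measure on $F$ is a signed measure on $F$ of total variation at most $\dim F$. Let each $\partial_{v_i}$ act on its own factor $\Av_{cE}$ of $\mathcal M$. This costs a factor at most $5Q^2d\le D/20$ for each $i$. The other derivatives give
\[
\partial_z^{D-k}\Av_z^{D+1}f_C=\Delta_z^{D-k-m}\Av_z^k\,u,
\]
with $u$ and $m$ as in Lemma~\ref{lem:prop}; note that $k+m\le D$. Summing over $k$,
\[
|\partial_v^Dh_C(x)|\le2^D(D/10)^D\sup_{x+2E}|u| .
\]
Now use $D!\ge(D/e)^D$, Lemma~\ref{lem:prop} and \eqref{eq:width}. The resulting constant is $(e/5)^D2^{Q^3}\le2^{-Q^4}$.
\end{proof}

The Taylor polynomials at different places can have arbitrarily different sizes. Before gluing them we shrink these gaps. The next lemma is a vector-valued form of weight reduction for threshold gates (cf.\ \cite{Muroga,FrankTardos}).

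\begin{lemma}[Shrinking gaps]\label{lem:gaps}
Let $T$ be a linear map from $\R^n$ to a seminormed space. Let $\mathcal V\subset\{0,1\}^n$ be nonempty, with $\|Tv\|>0$ on $\mathcal V$. Let $0<\eta<1$ and $\Gamma=n\cdot n!/\eta$. There are a linear map $\widetilde T$ into the same space and numbers $\rho_v>0$ such that
\[
\|\widetilde Tv-\rho_vTv\|\le\eta\,\rho_v\|Tv\|,\qquad \rho_v\|Tv\|\ge1\qquad(v\in\mathcal V),
\]
and $\|\widetilde Ty\|\le\Gamma^n$ for all $y\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Choose $v_1,v_2,\ldots\in\mathcal V$ successively, where $v_k$ minimizes $\|Tv\|$ outside the span of its predecessors. The numbers $a_k=\|Tv_k\|$ are nondecreasing. Complete the $v_k$ to a basis with coordinate vectors. By Cramer's rule, every $0/1$ vector has coordinates of modulus at most $n!$ in this basis.

Put $r_1=1/a_1$ and $r_{k+1}=r_k\min\{1,\Gamma a_k/a_{k+1}\}$. Define $\widetilde Tv_k=r_kTv_k$, and let $\widetilde T$ vanish on the added basis vectors. The numbers $b_k=r_ka_k$ satisfy $b_1=1$ and $1\le b_{k+1}/b_k\le\Gamma$. The ratio equals $\Gamma$ whenever $r_{k+1}\ne r_k$. In particular $\|\widetilde Ty\|\le n\cdot n!\,\Gamma^{n-1}\le\Gamma^n$.

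For $v\in\mathcal V$ write $v=\sum_{k\le m}y_kv_k$ with $y_m\ne0$, and take $\rho_v=r_m$. The choice of $v_m$ gives $\rho_v\|Tv\|\ge b_m\ge1$. Moreover
\[
\widetilde Tv-\rho_vTv=\sum_{k<m}y_k(r_k-r_m)Tv_k .
\]
Every nonzero term has $r_k>r_m$ and hence $b_k\le b_m/\Gamma$. The sum therefore has seminorm at most $n\cdot n!\,b_m/\Gamma=\eta b_m$.
\end{proof}

We also use the Brudnyi--Ganzburg inequality \cite{BG}. If $F\subset\R^k$ is a convex body, $S\subset F$ has positive measure and $T$ is a polynomial of degree at most $D$, then
\begin{equation}\label{eq:BG}
\sup_F|T|\le\Bigl(\frac{4k\vol F}{\vol S}\Bigr)^D\sup_S|T| .
\end{equation}

\begin{theorem}[One polynomial for each probe]\label{thm:hyper}
Let $L=2Q^{21}$. There is a linear combination $P$ of at most $Q^{44}$ $L$-th powers of affine functions such that $s(p)P(p)>0$ at every quiet point $p$.
\end{theorem}

\begin{proof}
We may assume that quiet points exist. Let $\mathcal P$ be the span of the functions $(w_i\cdot x)^a$ with $i\le N$ and $0\le a<D$. This space is invariant under translations. Give it the seminorm
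\[
\|T\|=\sup\{|T(x)|:\ x\in H,\ |\pi_jx|\le2\}.
\]

\textbf{Step 1. Local polynomials.}
For a cluster $C$ with representative $o$, put $\xi_C=\pi_jw_o/\theta_{oj}$ if $o\ne j$, and $\xi_C=0$ otherwise. For each integer $k$ with $|k|\le2Q^4$, put $p_{C,k}=\tau w_j+kc^4\xi_C\in H$. If $C$ is ordinary, let $T_{C,k}\in\mathcal P$ be the Taylor polynomial of $h_C$ at $p_{C,k}$ of degree $D-1$. If $C$ is exceptional, $h_C$ is constant on $H$, and we let $T_{C,k}$ be that constant. For a tuple $\bk=(k_C)$ write $T_\bk=\sum_CT_{C,k_C}$.

Call $\bk$ \emph{admissible} for a quiet point $p$ if $|k_Cc^4-\xi_C\cdot p|\le2c^4$ for every $C$. Suppose this holds, and let $p'\in H$ with $|p'-p|\le c^4$. For ordinary $C$, the vector $v=p'-p_{C,k_C}$ satisfies $v\perp w_j$, $|v|\le4$ and
\[
|w_o\cdot v|=\theta_{oj}|\xi_C\cdot v|\le(2\mu/c)\cdot3c^4\le c^2\mu .
\]
Every $x$ on the segment from $p_{C,k_C}$ to $p'$ satisfies $|x|\le2.9$ and $|w_o\cdot(x-p)|\le2c^4\theta_{oj}\le\lambda_o$. Since $p$ is quiet, Lemma~\ref{lem:taylor} gives
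\[
|h(p')-T_\bk(p')|\le N2^{-Q^4}M\le\tfrac12(2/3)^dM .
\]
By \eqref{eq:lower}, $T_\bk$ has sign $s(p)$ on the whole disk of radius $c^4$ about $p$ in $H$. This includes the case $M=0$.

\textbf{Step 2. A relative lower bound.}
Let $\overline T\in\mathcal P$ denote the average of the translates of $T$ over the disk of radius $c^4$ in $w_j^\perp$. For $\bk$ admissible for $p$, Step 1 shows that $s(p)\overline T_\bk(p)$ is the mean of $|T_\bk|$ on the disk about $p$. On at least half of that disk, $|T_\bk|$ is at most twice this mean. Apply \eqref{eq:BG} with $F=\{x\in H:|\pi_jx|\le3\}$. Since $2\,(8d\,(3Q^4)^d)^D\le2^{Q^7}$, we get
\begin{equation}\label{eq:relative}
s(p)\,\overline T_\bk(p)\ge2^{-Q^7}\|\overline T_\bk\|>0 .
\end{equation}

\textbf{Step 3. Shrinking the gaps.}
There are $n\le Q^5$ pairs $(C,k)$. Identify $\bk$ with the $0/1$ vector supported on the pairs $(C,k_C)$. Apply Lemma~\ref{lem:gaps} to the map that sends the coordinate vector $(C,k)$ to $\overline T_{C,k}$. Take $\eta=2^{-Q^7-1}$, and let $\mathcal V$ consist of the tuples admissible for some quiet point. Then $\Gamma\le2^{2Q^7}$. We obtain $\widetilde T_{C,k}\in\mathcal P$, with sums $\widetilde T_\bk=\sum_C\widetilde T_{C,k_C}$. By \eqref{eq:relative}, at every quiet point $p$,
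\begin{equation}\label{eq:tame}
s(p)\widetilde T_\bk(p)\ge\eta\quad\text{if $\bk$ is admissible for $p$},
\qquad |\widetilde T_\bk(p)|\le2^{2Q^{12}}\quad\text{for all }\bk .
\end{equation}

\textbf{Step 4. Gluing.}
For $t\in[-2,2]$, let $Y$ be the average of $Q^{21}$ independent random variables with values $\pm2$ and mean $t$. Put $\chi_k(t)=\Pr(\lfloor Q^4Y\rfloor=k)$. These are sums of Bernstein polynomials. They have degree at most $Q^{21}$ and sum to one. Hoeffding's inequality gives $\Pr(|Y-t|>c^4)\le2e^{-Q^{13}/8}$. Define
\[
P(x)=\sum_{C,k}\chi_k(\xi_C\cdot x)\,\widetilde T_{C,k}(x).
\]
At a quiet point $p$, the value $P(p)$ is the expectation of $\widetilde T_\bk(p)$ when the $k_C$ are independent with laws $\chi_k(\xi_C\cdot p)$. The tuple is admissible except with probability at most $2Ne^{-Q^{13}/8}$. By \eqref{eq:tame} and $Q\ge200N$,
\[
s(p)P(p)\ge\eta/2-2Ne^{-Q^{13}/8}\,2^{2Q^{12}}>0 .
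\]

Finally, $P$ is a sum of at most $N^2$ polynomials of degree at most $L$, each in two variables $\xi_C\cdot x$ and $w_i\cdot x$. The space of bivariate polynomials of degree at most $L$ has dimension at most $L^2$ and is spanned by $L$-th powers of affine functions. So $N^2L^2\le Q^{44}$ powers suffice.
\end{proof}

\section{General Decision Regions}\label{sec:general}

We keep the normalization of Section~\ref{sec:hyper}. We must send every $x\in K_\pm$ to a nearby quiet point, using polynomially many probes. To each probe we attach an interval, which is longer when the probe is thinner. The gates choose the nearest interval among sufficiently high probes. The lengths are arranged so that a probe violating quietness would be nearer still.

\paragraph{Support values.}
Put
\[
\kappa_j=8c\sum_{l}\theta_{lj},\qquad v_j=8c\sum_{l\ne j}\frac{\pi_lw_j}{\theta_{lj}},\qquad \beta=17Nc .
\]
Here $\kappa_j$ is the support value, in direction $w_j$, of the Minkowski sum of the disks of radius $8c$ in the hyperplanes $w_l^\perp$. Each $\pi_lw_j/\theta_{lj}$ is a unit vector in $w_l^\perp$. Hence
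\begin{equation}\label{eq:support}
|v_j|\le8Nc,\qquad w_j\cdot v_j=\kappa_j,\qquad |w_i\cdot v_j|\le\kappa_i-8c\,\theta_{ij}.
\end{equation}
The \emph{interval} of the probe $(j,\tau,\lambda)$ is $[\tau-\omega,\tau+\omega]$, where
\[
\omega=\kappa_j+9c-8\lambda\in[c,\beta].
\]

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
\textbf{Step 1. Levels and marked points.}
For each $j$ and each $y\in c\Z$ that lies in the interval of a probe of direction $j$, record the largest height of such a probe. List the distinct recorded values as $M_1>M_2>\cdots$. All intervals lie in $[-3,3]$, so there are at most $7NQ$ levels.

Let $Z_{j,t}$ be the union of the intervals of the probes of direction $j$ and height at least $M_t$. It is compact, and each of its components has length at least $2c$. \emph{Mark} the endpoints of these components and the points of $c\Z\cap Z_{j,t}$. There are at most $13Q$ marked points. To each of them attach a probe of direction $j$ and height at least $M_t$ whose interval contains it.

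Let $d_t(x)$ be the least value of $|w_j\cdot x-y|$ over all $j$ and all marked points $y$ of $Z_{j,t}$. For every $i$,
\begin{equation}\label{eq:dt}
d_t(x)\le c\ \text{ if }w_i\cdot x\in Z_{i,t},\qquad
d_t(x)\le\operatorname{dist}(w_i\cdot x,Z_{i,t})\ \text{ otherwise}.
\end{equation}
At the last level every point of $c\Z\cap[-2,2]$ is marked, so there $d_t\le c$ on $\B$.

\textbf{Step 2. The patchwork.}
Fix $R>1/(1-2^{-\alpha})$. For each triple $r=(t,j,y)$, with $y$ a marked point of $Z_{j,t}$, define
\[
\gamma_r(x)=R^{-t}\bigl((8\beta)^\alpha-|w_j\cdot x-y|^\alpha\bigr).
\]
Let $(j,\tau,\lambda)$ be the attached probe. Put $\iota=1$ if $\tau\ge y$ and $\iota=-1$ otherwise. Define an affine map into the hyperplane of the probe by
\[
p_r(x)=x+\iota v_j+\zeta w_j,\qquad \zeta=\tau-w_j\cdot x-\iota\kappa_j .
\]
Set $P_r=P\circ p_r$, where $P$ is the polynomial that Theorem~\ref{thm:hyper} gives for this probe. There are at most $91N^2Q^2\le Q^4$ triples, so this is a patchwork of size $Q^{44}$.

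\textbf{Step 3. Higher probes are far away.}
Let $x\in K_\pm$, and let $r=(t,j,y)$ have the largest gate at $x$. Some gate of the last level is positive, so
\[
|w_j\cdot x-y|=d_t(x)<8\beta .
\]
If $t>1$, then $d_{t-1}(x)>4\beta$. Otherwise, by the choice of $R$, a gate of level $t-1$ would exceed every gate of level $t$.

Consider any probe $(i,\tau',\lambda')$ of height greater than $M_t$, and let $\omega'$ be the half-length of its interval. The interval contains a point of $c\Z$ whose recorded value exceeds $M_t$. So $t>1$, and that point is marked at level $t-1$. The interval has length at most $2\beta$, so its distance from $w_i\cdot x$ exceeds $2\beta$. It also lies in $Z_{i,t}$, so in both cases of \eqref{eq:dt} this distance is at least $d_t(x)$. We conclude that
\begin{equation}\label{eq:far}
|\tau'-w_i\cdot x|-\omega'\ge\max\{d_t(x),2\beta\}
\qquad\text{if the height exceeds }M_t .
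\end{equation}

\textbf{Step 4. The point $p=p_r(x)$ is quiet.}
Suppose first that $w_j\cdot x\notin Z_{j,t}$. Then $y$ is a nearest point of $Z_{j,t}$ to $w_j\cdot x$. It is therefore the endpoint of the attached interval that faces $w_j\cdot x$. So $\tau-w_j\cdot x=\iota(\omega+d_t(x))$, and $|\zeta|=d_t(x)+9c-8\lambda$.

Suppose instead that $w_j\cdot x\in Z_{j,t}$. Then $d_t(x)\le c$. Both $\iota(\tau-y)$ and $\kappa_j$ lie in $[0,\beta]$, so $|\zeta|\le\beta+c$. In both cases
\begin{equation}\label{eq:zeta}
|\zeta|-9c+8\lambda\le\max\{d_t(x),2\beta\}.
\end{equation}
In particular $|p-x|\le8Nc+8\beta+9c\le153Nc$. Hence $|p|\le1.8$ and $B(p,4c)\subset B(x,0.9\,\varepsilon)$. By \eqref{eq:margin}, $\pm f>0$ on $B(p,4c)$.

Now let $\lambda_i=\lambda+c\,\theta_{ij}>0$ and $|\tau'-w_i\cdot p|\le3\lambda_i$. Then $(i,\tau',\lambda_i/2)$ is a probe, with $\omega'=\kappa_i+9c-4\lambda_i$. By \eqref{eq:support} and \eqref{eq:zeta},
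\begin{align*}
|\tau'-w_i\cdot x|-\omega'
&\le3\lambda_i+(\kappa_i-8c\,\theta_{ij})+|\zeta|-(\kappa_i+9c-4\lambda_i)\\
&=|\zeta|-9c+8\lambda-\lambda_i\ <\ \max\{d_t(x),2\beta\}.
\end{align*}
By \eqref{eq:far}, its height is at most $M_t$, and so at most the height of the attached probe. Thus $p$ is quiet for the attached probe, and Theorem~\ref{thm:hyper} gives $\pm P_r(x)>0$.
\end{proof}

\section{From Patchworks to Sigmoidal MLPs}\label{sec:compile}

We now prove the converse direction. All limits in this section are uniform on $\B$. If a function has strict signs on a compact set and is a limit of networks of width $m$, then some network of width $m$ has the same signs there.

\begin{proposition}[Compilation]\label{prop:compile}
Suppose that a patchwork of size $n$ and exponent $\alpha$ separates two compact sets $K_\pm\subset\B$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\alpha=1$, the conclusion of Theorem~\ref{thm:main}\textnormal{(a)} holds with width at most $20n^4$.
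\item If $\sigma$ is rapidly saturating of order $k$ and exponent $\alpha$, the conclusion of Theorem~\ref{thm:main}\textnormal{(b)} holds with width at most $4(k+1)n^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. Replacing the maximum by a sum.}
By compactness there is $\delta>0$ such that, for $x\in K_\pm$, every $r$ whose gate is within $\delta$ of the largest has $\pm P_r(x)\ge\delta$. Suppose that positive numbers $\phi_r(x)$ satisfy
\begin{equation}\label{eq:weights}
\bigl|\Lambda^{-1}\log\phi_r(x)-\gamma_r(x)\bigr|\le\delta/4\qquad\text{for all }r .
\end{equation}
Then
\[
\pm\sum_r\phi_r(x)P_r(x)\ge e^{\Lambda\max_r\gamma_r(x)}
\Bigl(\delta e^{-\Lambda\delta/4}-e^{-3\Lambda\delta/4}\sum_r\sup_\B|P_r|\Bigr).
\]
This is positive once $\Lambda$ exceeds a bound independent of $x$.

\textbf{Step 2. Multiplying by a power.}
For $g\in C^L(\R)$ and affine functions $\ell,\ell'$,
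\begin{equation}\label{eq:diff}
g^{(L)}(\ell)\,(\ell')^L=\lim_{s\to0}s^{-L}\sum_{i=0}^L(-1)^{L-i}\binom Li\,g(\ell+is\ell').
\end{equation}

\textbf{Step 3. Proof of (a).}
Take $\phi_r=e^{\Lambda b_r}e^{-|\Lambda\ell_r|}$. Since $L$ is even, the function
\[
g(t)=e^{-|t|}+\sum_{i\text{ odd},\,i<L}\frac{|t|^i}{i!}
=\cosh t-\sum_{i\text{ odd},\,i>L}\frac{|t|^i}{i!}
\]
is of class $C^L$, and $g^{(L)}(t)=e^{-|t|}$. Also $|t|^i=\lim_{s\downarrow0}s^{-i}(1-e^{-s|t|})^i$. So $g$ is a locally uniform limit of combinations of $L+1$ functions $e^{-a|t|}$ with $a\ge0$. Finally,
\[
e^{-|t|}=2\sT'(t)=\mathrm{ELU}'(t)+\mathrm{ELU}'(-t)-1,
\]
so $e^{-|t|}$ is a limit of combinations of at most five units. By \eqref{eq:diff}, $\sum_r\phi_rP_r$ is a limit of networks of width $5n^2(L+1)^2\le20n^4$. Step 1 completes the proof of (a).

\textbf{Step 4. Proof of (b).}
Only countably many level sets of $\ell_r$ have positive $\nu$-measure. Add a small constant to $\ell_r$ to obtain $\tilde\ell_r\not\equiv0$ with a $\nu$-null zero set, changing the gate by at most $\delta/8$ on $\B$. For small $\rho>0$, the set
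\[
\mathcal B=\bigcup_r\{|\tilde\ell_r|<3\rho\}
\]
has total thickness and $\nu$-measure at most $\eta$. With $\psi$ and $a$ as in Definition~\ref{def:act}, the even function $\psi^{(L)}$ has a constant sign $\iota$ for large $|t|$. Put
\[
\phi_r=\iota\,e^{\Lambda b_r}\,\psi^{(L)}\bigl((\Lambda/a)^{1/\alpha}\tilde\ell_r\bigr).
\]
For large $\Lambda$, \eqref{eq:weights} holds on the compact set $F=\{x\in\B:\min_r|\tilde\ell_r(x)|\ge\rho\}$. The function $\psi=\sigma^{(k)}$ is a limit of combinations of $k+1$ units. So \eqref{eq:diff} and Step 1 give a network $G$ of width at most $(k+1)n^2(L+1)$ with $\pm G>0$ on $K_\pm\cap F$.

For the logistic sigmoid, subtract from $G$ the function
\[
\bigl(1+2\sup_\B|G|\bigr)\sum_r
\Bigl[\sigma\bigl(\Lambda'(\tilde\ell_r+2\rho)\bigr)-\sigma\bigl(\Lambda'(\tilde\ell_r-2\rho)\bigr)\Bigr].
\]
Each bracket is positive. As $\Lambda'\to\infty$, it tends uniformly to $1$ where $|\tilde\ell_r|\le\rho$ and to $0$ where $|\tilde\ell_r|\ge3\rho$. For large $\Lambda'$ the new network is negative on all of $K_-$ and positive on $K_+\setminus\mathcal B$. It has at most $2n$ additional units.
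\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:patch}, with $\alpha=1$ for (a) and with the exponent of $\sigma$ for (b). Then apply Proposition~\ref{prop:compile} with $n=\lceil200N/\varepsilon\rceil^{44}$. Since $2N/\varepsilon\ge2$, the numerical constants can be absorbed into $A_0$.
\end{proof}

\paragraph{Complexity of a shape.}
For $\Omega\subset\B$, consider the task of separating the compact sets
\[
\{x:B(x,\varepsilon)\subset\Omega\}\qquad\text{and}\qquad\{x:B(x,\varepsilon)\subset\B\setminus\Omega\}
\]
by sign. Let $N_{\rm any}(\varepsilon)$ be the least number of terms of a ridge sum that does so. Let $N_{\rm T}(\varepsilon)\ge1$ be the least width of such a $\sT$-network, and let $n_{\rm trop}(\varepsilon)$ be the least size of such a tropical patchwork.

\begin{corollary}[Tropical characterization of width]
For every $d$, every $\Omega\subset\B$ and every $0<\varepsilon\le1$,
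\[
N_{\rm any}(\varepsilon)\le N_{\rm T}(\varepsilon)\le20\,n_{\rm trop}(\varepsilon)^4,
\qquad
n_{\rm trop}(2\varepsilon)\le\bigl\lceil200N_{\rm any}(\varepsilon)/\varepsilon\bigr\rceil^{44}.
\]
\end{corollary}

\begin{proof}
The first inequality is immediate, and the second is Proposition~\ref{prop:compile}(a). If $f$ separates the two sets at tolerance $\varepsilon$, then the two sets at tolerance $2\varepsilon$ lie in $K_\pm(f,\varepsilon)$. Theorem~\ref{thm:patch} gives the third inequality.
\end{proof}

\begin{remark}[Ball covers again]
Particular patchworks compile much more cheaply. In Example~\ref{ex:balls}, each $P_r$ is a limit of combinations of $1$ and $e^{\pm sx_1},\dots,e^{\pm sx_d}$. For the logistic sigmoid, $e^{\ell}=\lim_{t\to\infty}e^t\sigma(\ell-t)$. So $\sum_re^{\Lambda\gamma_r}P_r$ is a limit of logistic networks of width $(2d+1)R$. This width classifies a union of $R$ balls at any positive distance from its boundary spheres, in one hidden layer and without bands. The construction of \cite{ChuKuo} uses two hidden layers and on the order of $R\,\varepsilon^{-(d-1)/2}$ units for balls of fixed radius.
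\end{remark}

\section{Conclusions}\label{sec:concl}

For one-hidden-layer classification with a geometric margin, freedom in the choice of activations saves at most a polynomial in the width and the inverse margin over the Laplace sigmoid or ELU. The same is true of the logistic sigmoid outside arbitrarily thin bands. The reason is tropical. Up to polynomial factors and a doubling of the tolerance, the shapes that one hidden layer can draw are exactly those drawn by tent functions that select short sums of powers.

\paragraph{Limitations.}
The exponents are large and have not been optimized. In a fixed low dimension a direct covering is better; the point of the theorem is that its exponent does not depend on $d$. We reproduce signs, not function values. The compilation uses limits, so it bounds neither the size nor the precision of the weights, and we give no efficient algorithm for finding them. For rapidly saturating activations we do not prove full agreement inside the bands.

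\paragraph{Future Works.}
Three questions remain: (i) whether the bands can be removed for the logistic sigmoid at polynomial cost; (ii) what the true exponent in Theorem~\ref{thm:main} is; and (iii) whether a small patchwork can be found efficiently from labeled data. A positive answer to the last would turn the compilation above into a geometry-aware initialization of nearly optimal width, up to a polynomial.

\begin{thebibliography}{99}\small

\bibitem{BLM} M.-C. Brandenburg, G. Loho and G. Mont\'ufar. The real tropical geometry of neural networks. arXiv:2403.11871, 2024.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya} 7:345--356, 1973.

\bibitem{ChuKuo} Y.-S. Chu and Y.-C. Kuo. From universal approximation theorem to tropical geometry of multi-layer perceptrons. arXiv:2510.15012, 2025.

\bibitem{Cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2:303--314, 1989.

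\bibitem{DS} B. DasGupta and G. Schnitger. The power of approximating: a comparison of activation functions. \emph{Advances in Neural Information Processing Systems} 5, 1993.

\bibitem{DiaconisShahshahani} P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} 5:175--191, 1984.

\bibitem{FrankTardos} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7:49--65, 1987.

\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54:169--176, 1997.

\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6:861--867, 1993.

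\bibitem{LRWW} J. Li, D. Reichman, R. Williams and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem{MSS} W. Maass, G. Schnitger and E. D. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. \emph{Proc. 32nd FOCS}, 767--776, 1991.

\bibitem{Maiorov} V. E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory} 99:68--94, 1999.

\bibitem{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25:81--91, 1999.

\bibitem{Mhaskar} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation} 8:164--177, 1996.

\bibitem{Muroga} S. Muroga, I. Toda and S. Takasu. Theory of majority decision elements. \emph{J. Franklin Inst.} 271:376--418, 1961.

\bibitem{Pinkus} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

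\bibitem{SES} I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? arXiv:1904.06984, 2019.

\bibitem{SRV} I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.

\bibitem{Viro} O. Viro. Dequantization of real algebraic geometry on logarithmic paper. \emph{European Congress of Mathematics (Barcelona, 2000)}, vol.~I, 135--146, Birkh\"auser, 2001.

\bibitem{ZNL} L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. \emph{Proc. ICML}, 2018.

\bibitem{ZLZ} S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.} 25, 2024.

\end{thebibliography}

\end{document}
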